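# The directed cut relaxation of the Prize Collecting Steiner Tree Problem: a prize-preserving gap below two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear relaxation of the directed cut-based formulation of the Prize Collecting Steiner Tree Problem (PCSTP) on an undirected graph. We prove that for every feasible solution, with arc variables $z$ and node variables $y$, there is a random rooted subtree that covers each node $j$ with probability at least $y_j$ and uses each edge $\{i,j\}$ with probability at most $(2-10^{-25})(z_{ij}+z_{ji})$. The factor 2 is classical, and to our knowledge a smaller one was known only for integral $y$. As a consequence, the LP bound is within a factor $2-10^{-25}$ of the Lagrangian bound that dualizes only the quota and solves the remaining $\mathcal{NP}$-hard problem exactly. This is an existence result, and no polynomial-time rounding algorithm is claimed.

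*Keywords:* Steiner tree; Directed cut relaxation; Lagrangian relaxation; Worst-case analysis

## 1. Introduction

The Steiner tree problem asks for a cheapest subtree that connects a prescribed set of nodes. In many network design settings, the nodes to be served must be selected as well. Let $G=(V,E)$ be a connected undirected graph with $V=\{1,\dots,n\}$, root node 1, and edge costs $c_e\ge0$. Each other node $j$ has a prize $p_j\ge0$ and a penalty $\gamma_j\ge0$. The *Prize Collecting Steiner Tree Problem* (**PCSTP**), as posed by Haouari et al. [1], is to find a subtree $T$ that contains the root, collects a prize $p(T)$ of at least a quota $Q$, and minimizes $c(T)+\gamma(V\setminus T)$. Its variants impose a quota on each of several groups of nodes [2], or optimize the ratio of prize to cost [3].

The exact methods of Ljubić et al. [4] and Haouari et al. [1] rely on a directed cut-based formulation, whose LP bound is very tight in their experiments. This paper asks whether directing the cuts also helps in the worst case. When a quota is present, the relevant guarantee is one that loses nothing on the node variables. Such guarantees are called *Lagrangian multiplier preserving*.

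The primal-dual method of Goemans and Williamson [5] gives a guarantee of this type with factor 2 (see [6]). It underlies the 2-approximations of Garg [7] for the $k$-MST problem and of Pedrosa and Rosado [8] for its version with penalties. The analysis uses only undirected cuts, for which the factor 2 is best possible. Approximation ratios below 2 are known for the zero-quota problem [9,10] and, very recently, for the $k$-MST problem [11]. These ratios refer to the integer optimum.

For the ordinary Steiner tree problem, it was long open whether the directed relaxation has an integrality gap below 2. Byrka et al. [12] proved the bound 1.9988, and Paschmanns and Traub [13] improved it to 1.898. A bound below 2 has also been announced for Steiner forests [14]. The results of [12,13] concern integral node variables. They can be applied to fractional ones after threshold rounding, but this discards all nodes with small values, and those nodes may carry the entire prize.

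In this paper, we obtain a factor below 2 for arbitrary fractional node variables, with no loss at any node. The improvement is numerically tiny, but it separates the directed relaxation from the undirected one. The proof is self-contained. In particular, it gives a different proof of the theorem of [12], with a much weaker constant.

The cluster growth and degree counting below come from [5]. The use of improving components goes back to Zelikovsky [15]. The plan of showing that the directed relaxation is strong when no such component exists is due to Byrka et al. [12]. The new ingredients are a bonus mechanism that turns improving components into additional budget, and a flow argument that handles node variables and distances of arbitrarily many scales.

Section 2 states the formulation and the main theorem. Section 3 describes the primal-dual procedure, and Section 4 proves the key lower bound. Section 5 completes the proof and derives the consequences for quotas. Section 6 concludes.

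## 2. The directed cut-based formulation (DCF)

### 2.1. The relaxation

Replace each edge $\{i,j\}$ by arcs $(i,j)$ and $(j,i)$, both of cost $c_{\{i,j\}}$. Let $\delta^+(S)$ be the set of arcs leaving $S$, and let $\mathcal P$ be the polytope defined by

$$\sum_{(i,j)\in\delta^+(S)}z_{ij}\ge y_k,\qquad \forall S\subset V,\ 1\in S,\ k\in V\setminus S,\tag{1}$$

together with $0\le z\le1$ and $0\le y\le1$. The relaxation of Model DCF in [1] is

$$LP(Q)=\min\Big\{cz+\sum_{j\ne1}\gamma_j(1-y_j):\ (z,y)\in\mathcal P,\ \sum_{j\ne1}p_jy_j\ge Q\Big\}.$$

### 2.2. The main result

Put $\rho=2-10^{-25}$. A *rooted subtree* is a subtree of $G$ containing node 1, possibly with no edges.

**Theorem 1.** *For every $(z,y)\in\mathcal P$, there is a probability distribution on rooted subtrees $T$ such that*

$$\Pr[j\in T]\ge y_j\quad\forall j\ne1,\qquad \Pr[\{i,j\}\in T]\le\rho\,(z_{ij}+z_{ji})\quad\forall\{i,j\}\in E.$$

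We prove the theorem in the following Lagrangian form.

**Proposition 1.** *For all $c\ge0$, $\pi\ge0$ and $(z,y)\in\mathcal P$, some rooted subtree $T$ satisfies*

$$c(T)+2\pi(V\setminus T)\le\rho\,cz+2\sum_{j\ne1}\pi_j(1-y_j).\tag{2}$$

Theorem 1 follows by a standard separation argument (compare [16]). Represent a tree by the incidence vectors of its edges and of its uncovered nodes. If the vector with entries $\rho(z_{ij}+z_{ji})$ and $1-y_j$ dominated no convex combination of these, then a separating hyperplane with nonnegative coefficients $(c,2\pi)$ would contradict (2).

The minima of the two sides of (2), over trees and over $\mathcal P$ respectively, are continuous in $(c,\pi)$. We may therefore assume that $c>0$, that $c$ and $\pi$ are rational, and that $(z,y)$ is a vertex of $\mathcal P$, hence rational. We number the nodes so that $y_2\le\dots\le y_n$.

## 3. A primal-dual procedure with bonuses

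### 3.1. Description of the procedure

Let $d$ denote shortest-path distance. Let $\operatorname{st}(R)$ be the minimum cost of a connected subgraph containing the node set $R$.

The procedure maintains a partition of the nodes into *clusters*. Each node $j\ne1$ starts with a budget $\pi_j$, and *dummy nodes* with their own budgets are created along the way. A cluster that does not contain the root is *active* if some member has budget left, and *dead* otherwise. Each cluster $X$ has a variable $\lambda_X$, initially zero. An edge $e$ is *tight* if the variables of the past and present clusters containing exactly one end of $e$ sum to $c_e$.

In an active cluster, consider the nodes of $V$ that have budget left. The highest-numbered one is the *leader* and the lowest-numbered one is the *payer*. If there is no such node, the cluster has no leader, and the payer is its oldest dummy node with budget left.

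A node that ceases to lead never leads again, because it exhausts its budget before any higher-numbered node of its cluster pays. Thus each node $w$ with $\pi_w>0$ leads during an interval $[0,t_w)$ and is *retired* afterwards. We call $t_w$ its *radius*, put $t_w=0$ if $\pi_w=0$, and write $t(R)=\sum_{w\in R}t_w$.

All nodes are initially *unused*. At time $\tau$, a nonempty set $R$ of retired unused nodes is *improving* if

$$\text{(a)}\ \ \operatorname{st}(R)\le\tfrac32t(R)-2\tau,\qquad\text{or}\qquad\text{(b)}\ \ \operatorname{st}(R\cup\{1\})\le\tfrac32t(R).$$

If both conditions hold, we treat $R$ as being of type (a).

**Step 0:** Set $\tau=0$ and $F=\emptyset$. Every node forms a cluster.

**Step 1:** While a tight edge joins two clusters, add it to $F$ and merge them.

**Step 2:** While there is an improving set $R$, create a dummy node $s$ with $R_s=R$, $\tau_s=\tau$, and budget $\beta_s=t(R)/4$. Join $s$ by *dummy edges* to the nodes of $R$, and also to the root in case (b). Merge $s$ with the clusters of its neighbors, and declare the nodes of $R$ used.

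**Step 3:** If no cluster is active, stop. Otherwise, increase $\tau$ and the variables of all active clusters at unit rate, charging each increase to the cluster's payer. When a budget runs out or an edge between two clusters becomes tight, go to Step 1.

The sets $R_s$ are disjoint, so there are finitely many events. They occur at rational times, and the variables separating the ends of an edge never sum to more than its cost.

Let $N$ be the set of nodes of positive radius that remain unused at termination. We call them *terminals*. A nonempty set $R\subseteq N$ was not improving when Step 2 ended at time $\max_{w\in R}t_w$. Hence

$$\operatorname{st}(R)>\tfrac32t(R)-2\max_{w\in R}t_w\quad(\emptyset\ne R\subseteq N),\qquad d(w,1)>\tfrac32t_w\quad(w\in N).\tag{3}$$

### 3.2. Pruning

The savings from the improving sets pay for all the dummy budgets.

**Proposition 2.** *There is a rooted subtree $T$ with*

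$$c(T)+2\pi(V\setminus T)\le2\sum_X\lambda_X-2\sum_s\beta_s.\tag{4}$$

**Proof.** Consider trees $T^+$ made of edges of $F$ and dummy edges, whose node set $U$ contains the root, and which have the following properties:

(P1) the complement of $U$ is a union of clusters, each of which was dead at some moment;

(P2) $T^+$ contains all dummy edges at every dummy node of $U$;

(P3) at every time $\tau$ between events, any two nodes of $U$ in the same cluster are connected in $T^+$ by dummy edges and edges added to $F$ before $\tau$.

Such a tree exists. Take $U$ to be the final cluster of the root. Its dummy edges form a forest, since the sets $R_s$ are disjoint. Add to them the edges of $F$ inside $U$ in chronological order, skipping those that close a cycle.

Choose $T^+$ with $U$ minimal. Then no cluster that was ever dead is left by exactly one edge of $T^+$ with that edge in $F$. Otherwise, deleting the cluster would preserve (P1)–(P3).

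Fix a time $\tau$ between events. Call a dummy node $s\in U$ *pending* if $\tau_s>\tau$. In $T^+$, contract all dummy edges and all edges added before $\tau$. By (P3), the nodes of the resulting tree arise from the current clusters that meet $U$ and the pending dummy nodes, glued along the edges of the latter.

Call such a node *live* if it contains the root, an active cluster, or a pending dummy node. Every other node is the trace on $U$ of one dead cluster, so it has degree at least 2 by minimality. If there are $L$ live nodes, their degrees therefore sum to at most $2(L-1)$.

Let $a(\tau)$ be the number of active clusters meeting $U$. Put $k_s(\tau)=|\{w\in R_s:t_w>\tau\}|$, and let $\theta_s$ be 1 in case (a) and 0 in case (b). A pending node $s$ is glued to the $k_s(\tau)$ active clusters led by members of $R_s$, and to the root cluster if $\theta_s=0$. Each cluster has at most one leader, so these gluings form a forest. Hence

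$$L-1\le a(\tau)-\sum_{s\text{ pending}}\big(k_s(\tau)-\theta_s\big).$$

The edges of $F$ are tight. Thus $c(F\cap T^+)$ is the integral over time of the total degree of the active clusters in $F\cap T^+$. This total is at most $2(L-1)$, which gives

$$c(F\cap T^+)\le2\sum_{X\cap U\ne\emptyset}\lambda_X-2\sum_{s\in U}\big(t(R_s)-\theta_s\tau_s\big).$$

Replace the star of each $s\in U$ by a Steiner tree on its neighbors, of cost at most $\frac32t(R_s)-2\theta_s\tau_s$. We obtain a connected subgraph of $G$ containing $U\cap V$. A spanning tree $T$ of this subgraph satisfies

$$c(T)\le2\sum_{X\cap U\ne\emptyset}\lambda_X-2\sum_{s\in U}\beta_s.$$

By (P1), every node outside $U$ has paid its whole budget to clusters disjoint from $U$. Therefore

$$\pi(V\setminus T)\le\sum_{X\cap U=\emptyset}\lambda_X-\sum_{s\notin U}\beta_s.$$

The last two inequalities give (4). ■

## 4. A lower bound in the absence of improving sets

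Weak duality gives $cz\ge\sum_{w\in N}t_wy_w$. We show that (3) forces a constant-factor improvement. Throughout, $\eta=10^{-8}$ and $\kappa=10^{-4}$.

**Proposition 3.** $\displaystyle cz\ge(1+\eta^3)\sum_{w\in N}t_wy_w.$

The proof is by contradiction and occupies this section. If weak duality were nearly tight, most flow paths would join the flow of a terminal of larger radius soon after leaving their own clusters. Gluing these paths together produces a tree that violates (3).

### 4.1. Moats and paths

Rescale costs and time so that all edge costs and event times are integer multiples of $1/\eta$. Subdivide every edge into edges of unit length. For $w\in N$ and $h=1,\dots,t_w$, the *moat* $X_w(h)$ is the set of original nodes in the cluster led by $w$ during $(h-1,h)$.

We extend the moats to the subdivision nodes of each original edge $\{i,j\}$. A moat containing both ends receives all of them. Among the moats containing $i$ but not $j$, the $k$th in chronological order receives the $k-1$ subdivision nodes nearest to $i$, and symmetrically for $j$. At most $c_{\{i,j\}}$ moats separate $i$ from $j$. We thus obtain:

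(M1) no moat contains the root, and each unit edge lies in the cut of at most one moat;

(M2) $w\in X_w(h)$, and if $X_w(h)$ meets $X_u(h')$ with $h\le h'$, then $X_w(h)\subseteq X_u(h')$;

(M3) if a terminal $w\ne u$ lies in $X_u(h)$, then $t_w<h$.

Choose a positive integer $K$ such that $Kz$ and $Ky$ are integral. For each original arc $(i,j)$, put $Kz_{ij}$ parallel arcs on every unit edge of $\{i,j\}$, oriented from $j$ towards $i$. In this section, *arc* refers to these $M=Kcz$ unit arcs. A *walk* may use any unit edge in either direction.

By (1) and Menger's theorem, each $w\in N$ has $Ky_w$ arc-disjoint directed paths to the root. Fix them, and give each path of $w$ the *weight* $t_w$. The total weight is $W=K\sum_{w\in N}t_wy_w$. Suppose, contrary to Proposition 3, that

$$M<(1+\eta^3)W.\tag{5}$$

For every path of $w$ and every $h\le t_w$, take the first arc of the path that leaves $X_w(h)$. By (M1), these are $W$ distinct arcs, and none of them enters a moat. So fewer than $\eta^3W$ arcs enter moats.

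For each $u\in N$, choose $h_u$ with $(1-2\eta)t_u<h_u\le(1-\eta)t_u$ so as to minimize the number $e_u$ of arcs entering $X_u(h_u)$. Call $C_u=X_u(h_u)$ the *core* of $u$. Averaging over the $\eta t_u$ choices gives

$$\sum_{u\in N}t_ue_u\le\eta^2W.\tag{6}$$

Say that a terminal $x\ne u$ is *below* $u$ if $x\in C_u$. In that case, (M2) and (M3) give $C_x\subseteq C_u$, $t_x<(1-\eta)t_u$, and $u\notin C_x$. If the cores of two terminals meet, then one terminal is below the other.

### 4.2. Shortening the paths

The *stem* of a path $P$ of $u$ is its initial segment up to the first node that is outside $C_u$ or at distance $2t_u$ from $u$. The path is *tame* if its stem ends outside $C_u$.

Stems of different terminals may share long detours, which we now remove. Put $D_x=\{q\in C_x:d(x,q)\le4t_x\}$. Starting at $u$, repeat the following until the end of the stem is reached.

- If the current node lies in no $D_x$ with $x$ below $u$, take the next arc of the stem. This is a *plain step*.
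- Otherwise, choose such an $x$ of largest radius and *jump at $x$*. That is, follow a shortest walk to the last node of $D_x$ that the stem visits during its current stay in $C_x$, and then take the next arc of the stem, if there is one.

A jump at $x$ has length at most $8t_x+1\le9t_x$. The resulting walk is the *skeleton* of $P$, and we denote its length by $\ell(P)$.

**Lemma 1.** $\sum_P\ell(P)\le(1+14\eta)W$.

**Proof.** The tail of a plain step of $u$ lies in $D_u$, but in no $D_x$ with $x$ below $u$. Since intersecting cores are nested, an arc is a plain step for at most one terminal, and hence for at most one path. Plain steps therefore contribute at most $M$.

Fix $x$. A stem jumps at $x$ at most once during each stay in $C_x$, and each such stay begins with an arc entering $C_x$. So the paths of any one terminal make at most $e_x$ jumps at $x$ in total.

The terminals that jump at $x$ have nested cores. Let $v$ and $u$ be two of them, with $v$ below $u$. We claim that $t_v<4t_x$. A stem of $v$ visits $D_x$, so all of $D_x$ is within distance $2t_v+8t_x$ of $v$. If $t_v\ge4t_x$, this gives $D_x\subseteq D_v$, and $u$ would always have preferred $v$ to $x$.

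Thus all these terminals except the last have radius between $t_x$ and $4t_x$. Successive radii, starting from $t_x$, grow by a factor of at least $1/(1-\eta)$. There are consequently at most $1+(\ln4)/\eta\le1.5/\eta$ such terminals. By (6), all jumps together have length at most

$$\frac{1.5}{\eta}\sum_x9t_xe_x\le13.5\,\eta W.$$

The lemma now follows from (5). ■

The skeleton of a tame path of $u$ crosses the cuts of $h_u$ moats, so its length is at least $(1-2\eta)t_u$. Every other skeleton of $u$ has length at least $2t_u$. Call a path of $u$ *short* if $\ell(P)\le1.01t_u$. Short paths are tame.

By Lemma 1, the nonnegative excesses $\ell(P)-(1-2\eta)t_u$ sum to at most $16\eta W$. Hence

$$\text{weight of non-tame paths}\le16\eta W,\qquad\text{weight of non-short paths}\le1600\eta W.\tag{7}$$

For every tame path $P$ of $u$ and every $h\le h_u$, *mark* the first arc of $P$ that leaves $X_u(h)$, and say that $P$ *owns* it. At least $(1-2\eta)(1-16\eta)W$ arcs are marked. By (5),

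$$\text{at most }19\eta W\text{ arcs are unmarked.}\tag{8}$$

The tail of a marked arc lies on the skeleton of its owner. Indeed, suppose that the tail lay in $C_x$ for some $x$ below $u$. Since $u\notin C_x$, (M2) would give $C_x\subseteq X_u(h)$, and the arc would leave two moats, contrary to (M1). Jumps skip only nodes of such cores.

### 4.3. Discounted lengths

A single unmarked arc might serve terminals of many different radii. We control this by letting each terminal discount the lengths around it.

We first record a consequence of (3). Let $\Gamma$ be a walk of length $|\Gamma|$, possibly a single node, and let $R=\{v\in N:t_v\le\tau,\ d(v,\Gamma)\le\frac54t_v\}$. Then $\operatorname{st}(R)\le|\Gamma|+\frac54t(R)$, so

$$t(R)\le4|\Gamma|+8\tau.\tag{9}$$

Order the terminals by nondecreasing radius, and write $\prec$ for this order. For nodes $q$ of the subdivided graph, define

$$\psi_v(q)=\min\{1,\max\{0,\,12-10\,d(v,q)/t_v\}\},\qquad\omega_w(q)=\prod_{v\prec w}\big(1-\kappa\psi_v(q)\big).$$

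Thus $\psi_v$ equals 1 within distance $1.1t_v$ of $v$, and vanishes outside the ball $B_v=\{q:d(v,q)\le1.2t_v\}$. Telescoping gives

$$\kappa\sum_{v\prec w}\psi_v\omega_v=1-\omega_w,\qquad\kappa\sum_{v\in N}\psi_v\omega_v\le1.\tag{10}$$

Let $g$ be any 0-1 function on oriented unit edges. For a walk $\Gamma$, put $g(\Gamma)=\sum g(i,j)$ and $g_w(\Gamma)=\sum g(i,j)\omega_w(i)$, where the sums run over its steps $(i,j)$.

**Lemma 2.** *If $\Gamma$ minimizes $g_w$ among the walks with the same start and end, then*

$$g(\Gamma)\le g_w(\Gamma)+12\kappa|\Gamma|+24\kappa t_w.$$

**Proof.** Fix $v\prec w$ and put $\Omega=\omega_w/\omega_v=\prod_{v\preceq x\prec w}(1-\kappa\psi_x)$. We first show that $\Omega$ is nearly constant on $B_v$.

For $q,q'\in B_v$, we have $|\psi_x(q)-\psi_x(q')|\le\min\{1,24t_v/t_x\}$. By (9) applied to the single node $q$, for each $k\ge0$ there are at most 16 terminals $x$ with $\psi_x(q)>0$ and $2^kt_v\le t_x<2^{k+1}t_v$. Terminals with $\psi_x(q)=0$ cannot increase $\Omega(q')/\Omega(q)$. Hence

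$$\ln\frac{\Omega(q')}{\Omega(q)}\le2\kappa\cdot16\sum_{k\ge0}\min\{1,24\cdot2^{-k}\}=208\kappa<\ln1.2.$$

Suppose that some step of $\Gamma$ has its tail in $B_v$. Consider the part of $\Gamma$ from the first such step through the last. It can be replaced by a shortest walk to $v$, a shortest walk from $v$ to the last such tail, and the last step. The replacement has at most $2.4t_v+1\le2.5t_v$ steps, all with tails in $B_v$. By the minimality of $\Gamma$, the original part has $g_w$-value at most $2.5t_v\max_{B_v}\Omega$. Dividing by $\min_{B_v}\Omega$ gives

$$\sum_{(i,j)\in\Gamma}g(i,j)\,\psi_v(i)\,\omega_v(i)\le3t_v.$$

Multiply by $\kappa$ and sum over all $v\prec w$ whose ball $B_v$ meets $\Gamma$. By (10), the left-hand sides add up to $g(\Gamma)-g_w(\Gamma)$. By (9), the right-hand sides add up to at most $3\kappa(4|\Gamma|+8t_w)$. ■

### 4.4. Most paths continue along marked arcs

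Fix a terminal $w$ and put $r_w=0.08t_w$. Let $Y_1\subset Y_2\subset\cdots$ be the moats that strictly contain $C_w$.

Let $P$ be a short path of $w$, and let $q$ be the end of its stem. By (M1) and (M2), the moats containing $q$ are exactly the $Y_k$. Since $d(w,q)\le1.01t_w$, (3) gives $d(q,1)>r_w$. Let $P'$ be the part of $P$ from $q$ to the first subsequent node $q'$ with $d(q,q')=r_w$. Define

$$H(P)=\{k:\ P'\text{ contains a marked arc leaving }Y_k\}.$$

A node outside $Y_k$ is at distance at least $k$ from $q$, by (M1). Hence $H(P)\subseteq\{1,\dots,r_w\}$.

**Lemma 3.** *Summing over all terminals $w$ and their short paths $P$,*

$$\sum_P\big(r_w-|H(P)|\big)\le0.009\,W.$$

**Proof.** Let $f(P)$ be the sum of $\omega_w$ over the tails of the unmarked arcs of $P'$. All nodes of $P'$ are within distance $1.09t_w$ of $w$, so $\psi_w=1$ on them. The paths of one terminal are arc-disjoint. Thus (8) and (10) give

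$$\sum_Pf(P)\le19\eta W/\kappa.\tag{11}$$

Fix $P$. Set $g(i,j)=0$ if the step $(i,j)$ leaves a moat that does not contain $q$, or leaves some $Y_k$ with $k\in H(P)$. Set $g(i,j)=1$ otherwise. Every marked arc of $P'$ has $g=0$, so $g_w(P')\le f(P)$.

Let $\Gamma$ minimize $g_w$ among the walks from $q$ to $q'$. It leaves a moat not containing $q$ at most as often as it enters it. It leaves each $Y_k$ at most once more often than it enters it. By (M1), every step entering a moat has $g=1$ and enters only that moat. Therefore

$$r_w\le|\Gamma|\le2g(\Gamma)+|H(P)|.\tag{12}$$

Lemma 2 and the bound $|H(P)|\le0.08t_w$ now yield $(1-24\kappa)g(\Gamma)\le f(P)+25\kappa t_w$. Using (12) again,

$$r_w-|H(P)|\le2.01\big(f(P)+25\kappa t_w\big).$$

By (11), the sum is at most $2.01(19\eta/\kappa+25\kappa)W<0.009W$. ■

### 4.5. Assembling a cheap tree

**Proof of Proposition 3.** For each terminal $w$, choose an index $k\in\{1,\dots,r_w\}$ that lies in $H(P)$ for as many short paths $P$ of $w$ as possible. For each such $P$, select a marked arc of $P'$ leaving $Y_k$, and call its owner the *parent* of $P$.

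By averaging over $k$ and applying Lemma 3, the short paths without a parent have total weight at most $0.009W/0.08$. Together with (7), this shows that the tame paths without a parent have total weight at most $0.12W$.

If some path of $w$ has a parent, then $Y_k=X_u(h)$ for a terminal $u$ and some $h\le h_u$. This moat strictly contains $C_w$, so $u\ne w$, and (M3) gives $t_w<t_u$. All parents of paths of $w$ are paths of this one terminal $u$. Moreover, distinct paths of $w$ have distinct parents, because they are arc-disjoint and each path of $u$ owns at most one arc leaving $Y_k$.

Radii increase towards the parent, so the parent relation is a forest on the tame paths. The paths in one component belong to distinct terminals. Indeed, if we follow parents from two different paths of the same terminal, we have two different paths of a common terminal at every stage, so the two chains cannot end at the same path.

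Consider one component. Let $R$ be its set of terminals, and let $u$ be the terminal of its parentless path, so that $t_u=\max_{w\in R}t_w$. Take the skeletons of all paths in the component. For each path of a terminal $w$ that has a parent, join the end of its skeleton to the tail of the selected marked arc. This costs at most $r_w$, and the tail lies on the parent's skeleton.

The result is a connected subgraph containing $R$. By (3),

$$\sum_P\ell(P)+0.08\,t(R)\ge\operatorname{st}(R)>\tfrac32t(R)-2t_u,$$

where the sum runs over the component. That is, $2t_u>1.42\,t(R)-\sum_P\ell(P)$. Summing over all components and using Lemma 1 and (7), we obtain

$$0.24\,W\ge1.42(1-16\eta)W-(1+14\eta)W\ge0.41\,W.$$

This is impossible, since (5) implies $W>0$. ■

## 5. Worst-case performance of the relaxation

### 5.1. Proof of the main result

**Proof of Proposition 1.** Let $b_j\le\pi_j$ and $b_s\le\beta_s$ be the amounts paid by the original and dummy nodes, respectively. Put

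$$\Phi_0=\sum_{w\in N}t_wy_w,\qquad\Phi_1=\sum_{w\text{ used}}t_wy_w,\qquad\Delta=\Phi_0+\Phi_1-\sum_s(\beta_s-b_s).$$

Whenever an original node pays, its cluster has a leader whose $y$-value is at least as large. Hence $\sum_jb_jy_j\le\Phi_0+\Phi_1$. Since $\sum_X\lambda_X=\sum_jb_j+\sum_sb_s$, Proposition 2 gives

$$c(T)+2\pi(V\setminus T)\le2\Delta+2\sum_j\pi_j(1-y_j).\tag{13}$$

We bound $\Delta$ in two ways. Let $\bar y_s=\max_{w\in R_s}y_w\le1$. Any cluster for which $s$ pays has no leader and contains $R_s$. By (1),

$$cz\ge\sum_X\lambda_X\max_{j\in X\cap V}y_j\ge\Phi_0+\Phi_1+\sum_sb_s\bar y_s.$$

It follows that

$$\Delta\le cz-\sum_s\beta_s\bar y_s\le cz-\Phi_1/4.\tag{14}$$

On the other hand, Proposition 3 gives

$$\Delta\le\frac{cz}{1+\eta^3}+\Phi_1.\tag{15}$$

Adding four times (14) to (15), and recalling that $\eta^3=10^{-24}$, we get

$$2\Delta\le\Big(2-\frac{2\eta^3}{5(1+\eta^3)}\Big)cz\le\rho\,cz.$$

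With (13), this proves (2), and hence Theorem 1. ■

### 5.2. Consequences for quotas and ratios

Write $\operatorname{cost}(T)=c(T)+\gamma(V\setminus T)$, and let $Z(Q)$ be the optimal value of the PCSTP. Dualizing only the quota gives the bound

$$LD(Q)=\max_{\mu\ge0}\ \min_T\big\{\operatorname{cost}(T)+\mu\,(Q-p(T))\big\},\tag{16}$$

where $T$ ranges over all rooted subtrees. The inner problem is an $\mathcal{NP}$-hard zero-quota PCSTP.

**Corollary 1.** *For nonnegative costs, prizes and penalties, the following hold.*

(i) *For every feasible quota, $LP(Q)\le LD(Q)\le\rho\,LP(Q)$. The same holds for any finite feasible system of quota constraints with nonnegative coefficients, all of which are dualized.*

(ii) *If $Q$ is the prize of a tree that solves the inner problem of (16) for some $\mu\ge0$, then $Z(Q)\le\rho\,LP(Q)$.*

(iii) *For every $(z,y)\in\mathcal P$ with $\sum_jp_jy_j>0$, some rooted subtree $T$ of positive prize satisfies*

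$$\frac{\operatorname{cost}(T)}{p(T)}\le\rho\,\frac{cz+\sum_j\gamma_j(1-y_j)}{\sum_jp_jy_j}.$$

**Proof.** By LP duality, $LD(Q)$ is the least expected cost of a random rooted subtree that meets the quota, or quotas, in expectation. Orienting these subtrees away from the root and averaging their incidence vectors shows that $LP(Q)\le LD(Q)$.

Conversely, the distribution of Theorem 1 has expected cost at most $\rho\,cz+\sum_j\gamma_j(1-y_j)$. It also has expected prize at least $\sum_jp_jy_j$, simultaneously for all $p\ge0$. This proves (i), and (iii) follows by averaging. The tree $T$ in (ii) satisfies $Z(Q)\le\operatorname{cost}(T)\le LD(Q)$, so (ii) follows from (i). ■

**Remark 1.** One cannot replace $LD(Q)$ by $Z(Q)$ for every quota. Consider a single edge of cost 1 leading to a node of prize $m\ge1$ and zero penalty. Then $Z(1)=1$, while $LP(1)=LD(1)=1/m$. Corollary 1 bounds what the relaxation loses beyond this convexification of the quota.

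**Remark 2.** Valid inequalities can only raise the LP value. The upper bounds in (i) and (ii) therefore also hold for the enhanced model EDCF of [1]. They fail for undirected cuts: on a long cycle with unit costs and all nodes required, that relaxation has value at most $n/2$, while every feasible tree costs $n-1$.

## 6. Conclusion

We have shown that every solution of the directed cut relaxation dominates a convex combination of rooted subtrees once its edge values are multiplied by $2-10^{-25}$, with no loss in the coverage of any node. Directing the cuts thus gives a strict worst-case advantage that survives the dualization of quota constraints.

We have not optimized the constant. The best possible factor is at least $6/5$, by the Steiner tree instances of Vicari [17], and narrowing this range is a natural topic for further work. Another is to obtain a polynomial-time rounding algorithm, since Step 2 searches over improving sets of unrestricted size.

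## References

[1] M. Haouari, S.B. Layeb, H.D. Sherali, Algorithmic expedients for the Prize Collecting Steiner Tree Problem, Discrete Optimization 7 (2010) 32–47.

[2] M. Haouari, S. Layeb, H.D. Sherali, The prize collecting Steiner tree problem: Models and Lagrangian dual optimization approaches, Computational Optimization and Applications 40 (2008) 13–39.

[3] G.W. Klau, I. Ljubić, P. Mutzel, U. Pferschy, R. Weiskircher, The fractional prize-collecting Steiner tree problem on trees, in: Proceedings of ESA, 2003, pp. 691–702.

[4] I. Ljubić, R. Weiskircher, U. Pferschy, G. Klau, P. Mutzel, M. Fischetti, An algorithmic framework for the exact solution of the prize-collecting Steiner tree problem, Mathematical Programming 105 (2006) 427–449.

[5] M.X. Goemans, D.P. Williamson, A general approximation technique for constrained forest problems, SIAM Journal on Computing 24 (1995) 296–317.

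[6] F.A. Chudak, T. Roughgarden, D.P. Williamson, Approximate k-MSTs and k-Steiner trees via the primal-dual method and Lagrangean relaxation, Mathematical Programming 100 (2004) 411–421.

[7] N. Garg, Saving an epsilon: A 2-approximation for the k-MST problem in graphs, in: Proceedings of STOC, 2005, pp. 396–402.

[8] L.L.C. Pedrosa, H.K.K. Rosado, A 2-approximation for the k-prize-collecting Steiner tree problem, Algorithmica 84 (2022).

[9] A. Archer, M. Bateni, M. Hajiaghayi, H. Karloff, Improved approximation algorithms for prize-collecting Steiner tree and TSP, SIAM Journal on Computing 40 (2011) 309–332.

[10] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, M. Mahdavi, Prize-collecting Steiner tree: A 1.79 approximation, in: Proceedings of STOC, 2024; arXiv:2405.03792.

[11] A 1.94281-approximation for k-MST, preprint, arXiv:2612.22839.

[12] J. Byrka, F. Grandoni, V. Traub, The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2, in: Proceedings of FOCS, 2024.

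[13] P. Paschmanns, V. Traub, The bidirected cut relaxation for Steiner tree: Better integrality gap bounds and the limits of moat growing, preprint, arXiv:2602.19879.

[14] The integrality gap of the bidirected cut relaxation for Steiner forest is less than two, preprint, arXiv:2612.40262.

[15] A.Z. Zelikovsky, An 11/6-approximation algorithm for the network Steiner problem, Algorithmica 9 (1993) 463–470.

[16] R. Carr, S. Vempala, Randomized metarounding, Random Structures and Algorithms 20 (2002) 343–352.

[17] R. Vicari, Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation, preprint, 2020.
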